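# An elementary proof of the large deviation bounds for functionals of Viterbi paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ghosh, Kleiman, and Roitershtein found the exponential decay rate of both tails, near the mean, of a non-degenerate additive functional of the hidden states and the Viterbi path. Their theorem concerns finite-state hidden Markov models that satisfy the conditions of Lember and Koloydenko, with ties between paths broken consistently. We give a short, self-contained proof, with the same rate function. One exchange of path segments produces the barriers that make the Viterbi path regenerate. One exponential change of measure, found by the intermediate value theorem, then yields both the upper and the lower bound. The only probabilistic limit theorem used is the weak law of large numbers.

**Index Terms**—hidden Markov models, Viterbi path, barriers, regenerative processes, large deviations, change of measure.

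## I. INTRODUCTION AND STATEMENT OF RESULTS

Let $X=(X_t)_{t\ge0}$ be a stationary, irreducible, aperiodic Markov chain on $\mathcal D=\{1,\dots,d\}$, with transition matrix $p=(p_{ij})$ and invariant law $\pi$. The chain is seen through observations $Y_t$ with values in a measurable space $\mathcal Y$. Conditionally on $X$, they are independent, and $Y_t$ has density $f_{X_t}$ with respect to a measure $\nu$. The pair $(X,Y)$ is a *hidden Markov model*.

The *Viterbi path* $U^{(n)}=(U^{(n)}_t)_{t=0}^n$ is the maximum *a posteriori* estimate of $(X_t)_{t=0}^n$. It maximizes

$$W_n(u)=\pi_{u_0}f_{u_0}(Y_0)\prod_{t=1}^n p_{u_{t-1}u_t}f_{u_t}(Y_t)$$

over $u\in\mathcal D^{n+1}$. The maximum is almost surely positive, since the true path has positive weight. We ignore null events from now on.

Ties are assumed to be broken *consistently*. This means that for $s<t\le n$:

- the segment $(U^{(n)}_i)_{s\le i<t}$ is a function of $U^{(n)}_s$, $U^{(n)}_t$, and $(Y_i)_{s\le i<t}$;
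- the initial segment $(U^{(n)}_i)_{i<t}$ is a function of $U^{(n)}_t$ and $(Y_i)_{i<t}$;

where the functions are measurable and do not depend on $s$ or $n$. The same dynamic programming property is used in [6], in and after Lemma 4. The lexicographic rule has it, because each such segment must be the first optimal one with the prescribed endpoints. So does the reverse lexicographic rule.

A new observation can change the whole estimate. Caliebe and Rösler [3], [4] and Lember and Koloydenko [9], [10] found conditions under which the estimate nevertheless settles down in independent blocks. We use the following form of the condition formulated in [6].

**Condition RT.** There are an integer $r\ge0$, random integers $0=T_0\le T_1<T_2<\cdots$, and a $\mathcal D$-valued process $(U_t)_{t\ge0}$ such that:

- (i) $U^{(n)}_t=U_t$ whenever $k\ge1$, $t\le T_k$, and $n\ge T_k+r$.
- (ii) The blocks $(X_t,U_t)_{T_k\le t<T_{k+1}}$, $k\ge0$, are independent, and those with $k\ge1$ have a common law.
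- (iii) For some $b>0$, the lengths $\tau_k=T_{k+1}-T_k$ satisfy $Ee^{2b\tau_0}<\infty$ and $Ee^{2b\tau_1}<\infty$.

Fix a function $\xi:\mathcal D^2\to\mathbb R$ and put

$$\widehat S_n=\sum_{t=0}^{n-1}\xi\big(X_t,U_t^{(n)}\big),\qquad \sigma_k=\sum_{T_k\le t<T_{k+1}}\xi(X_t,U_t).$$

For instance, $\widehat S_n$ counts decoding errors when $\xi(i,j)=\mathbf 1_{\{i\ne j\}}$. Write $(\sigma,\tau)=(\sigma_1,\tau_1)$ and $\mu=E\sigma/E\tau$, and define

$$\Lambda(\alpha)=\inf\{\lambda\in\mathbb R:Ee^{\alpha\sigma-\lambda\tau}\le1\},\qquad I(x)=\sup_{\alpha\in\mathbb R}\{\alpha x-\Lambda(\alpha)\}.\tag{1}$$

Our purpose is to give an elementary proof of the following theorem of Ghosh, Kleiman, and Roitershtein [6, Theorem 1]. Its hypothesis is stated at the end of this section.

**Theorem 1.** *Suppose that Assumption 3 holds and that ties are broken consistently. Then there are times $(T_k)$ satisfying Condition RT. For every choice of such times, either $P(\sigma=\mu\tau)=1$, or there is $\gamma>0$ with the following properties.*

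- (i) *On $(\mu-\gamma,\mu+\gamma)$, the function $I$ is finite, convex, and continuous. It vanishes at $\mu$ and is positive elsewhere.*
- (ii) *If $\mu<x<\mu+\gamma$, then*
$$\lim_{n\to\infty}\frac1n\log P(\widehat S_n\ge nx)=-I(x).$$
- (iii) *If $\mu-\gamma<x<\mu$, then*
$$\lim_{n\to\infty}\frac1n\log P(\widehat S_n\le nx)=-I(x).$$

In [6] the first alternative is written $Q(\widehat S_{T_1}=\mu T_1)=1$. There $Q$ is the law of $(X,U)$ with the initial block removed, and under $Q$ the pair $(\widehat S_{T_1},T_1)$ stands for the sum and length of one block, that is, for $(\sigma,\tau)$. That paper also normalizes $\xi$ to be positive and takes $\gamma<\mu$, which can then be arranged by decreasing $\gamma$.

The proof in [6] starts from the barrier lemma of [9], [10], whose proof in the arXiv version of [10] has seventeen parts. It continues with the implicit function theorem, the analyticity and strict convexity of $\Lambda$, the renewal theorem, the two-dimensional Cramér theorem, and a variational identity from [2]. Another known route for sums over independent blocks applies the renewal theorem to moment generating functions and then invokes the Gärtner–Ellis theorem; see [7], [14]. Further large deviation results for such sums are in [1], [8], [13], [15]. These general results take the block structure as given. None of the results just listed is used below.

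Several ideas are borrowed. The shape of our barrier, and the idea of lengthening it to separate its occurrences, come from [10]. The existence of barriers that constrain *every* optimal path was proved by Lember and Sova [11]. Regeneration at barriers appears in [9], [12]. Summing an exponential bound over the number of blocks follows [2], [6]. The change of measure is Cramér's method [5], and applying it to whole blocks is standard [13], [14].

The simplification comes from three steps. First, once the factors of $W_n$ are normalized to lie in $[0,1]$, a single exchange of path segments verifies the barrier (Lemma 4). Second, we find the change of measure directly at the level $x$ and identify its cost by Jensen's inequality, with no study of $\Lambda$ (Lemma 6). Third, one pathwise inequality, (8) below, controls the initial block and the unsettled end of the path in both bounds and for both tails.

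It remains to state the hypothesis, which is the same as in [6].

**Definition 2.** For a nonempty $C\subset\mathcal D$, let $G_C=\{y:f_i(y)>0\text{ for all }i\in C\}$. The set $C$ is a *cluster* if $\int_{G_C}f_j\,d\nu$ is positive for $j\in C$ and zero for $j\notin C$.

**Assumption 3.** [9], [10] With $H_j=\max_ip_{ij}$, every $j\in\mathcal D$ satisfies

$$P\Big(H_jf_j(Y_0)>\max_{i\ne j}H_if_i(Y_0)\ \Big|\ X_0=j\Big)>0.\tag{2}$$

In addition, for some cluster $C$, a power of the matrix $p_C=(p_{ij})_{i,j\in C}$ has only positive entries.

## II. PROOF OF THEOREM 1

Consider integers $h,r\ge0$, and states $q_t\in\mathcal D$ and measurable sets $A_t\subset\mathcal Y$ indexed by $-h\le t\le r$. For $s\ge h$, let

$$\mathcal E_s=\{X_{s+t}=q_t\text{ and }Y_{s+t}\in A_t\text{ for all }-h\le t\le r\}.$$

We call $(q_t,A_t)_{-h\le t\le r}$ a *barrier* if:

- (a) $P(\mathcal E_h)>0$;
- (b) $\mathcal E_s\cap\mathcal E_{s+k}=\emptyset$ for $1\le k\le r$;
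- (c) on $\mathcal E_s$, we have $U^{(n)}_s=q_0$ for all $n\ge s+r$.

**Lemma 4.** *Under Assumption 3, a barrier exists.*

*Proof:* If $d=1$, take $h=r=0$ and $A_0=\mathcal Y$. Suppose $d\ge2$. With the convention $0/0=0$, put

$$\varphi_j(y)=\frac{H_jf_j(y)}{\max_iH_if_i(y)},\qquad w_t(u)=\frac{p_{u_{t-1}u_t}}{H_{u_t}}\,\varphi_{u_t}(Y_t).$$

Then $0\le w_t(u)\le1$. Up to a positive factor that does not depend on $u$, the weight $W_n(u)$ equals $\pi_{u_0}f_{u_0}(Y_0)\prod_{t=1}^nw_t(u)$. Define

$$\begin{aligned}
B_j&=\{y:\varphi_j(y)=1,\ \ \varphi_i(y)\le1-\varepsilon\text{ for }i\ne j\},\\
B&=\{y:\varphi_i(y)\ge\varepsilon\text{ for }i\in C,\ \ \varphi_i(y)=0\text{ for }i\notin C\}.
\end{aligned}$$

As $\varepsilon\downarrow0$, these sets increase to sets of positive $\nu$-measure, by (2) and Definition 2. Fix $\varepsilon\in(0,1)$ such that they all have positive measure and every nonzero $p_{ij}$ is at least $\varepsilon$. Fix $m\ge1$ such that both $p^m$ and $p_C^m$ have only positive entries, and then $L\ge1$ such that

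$$(1-\varepsilon)^L<\varepsilon^{6m}.\tag{3}$$

*Construction.* Call a path *admissible* if all its transitions have positive probability. Let $r=L+m$. We build an admissible path $q$ backward in time.

1. Choose an admissible path $q_L,\dots,q_{L+m}$ in $C$.
2. For $t=L,L-1,\dots,-L+1$, choose $q_{t-1}$ with $p_{q_{t-1}q_t}=H_{q_t}$.
3. Go back $m$ steps to a state $q_{-L-m}\in C$, and then $m$ more steps inside $C$.
4. Go back $m\cdot r!$ further steps to a state $q_{-h}\ne q_{-L-2m}$.

Set

$$A_t=\begin{cases}B_{q_t}&\text{if }-L-m<t\le L,\\ B&\text{if }-L-2m\le t\le-L-m\ \text{ or }\ L<t\le L+m,\\ \mathcal Y&\text{if }t<-L-2m.\end{cases}$$

Property (a) holds because $q$ is admissible and $\int_{A_t}f_{q_t}\,d\nu>0$ for every $t$. If (b) failed, $q$ would have a period $k\le r$. Step 4 excludes this, since $k$ divides $m\cdot r!$.

*Exchange.* To prove (c), suppose that $\mathcal E_s$ occurs and $n\ge s+r$. Relabel time so that $s$ becomes $0$. By construction, for $-L<t\le L$,

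$$w_t(q)=1,\qquad\text{and}\qquad w_t(u)\le1-\varepsilon\ \text{ whenever }u_t\ne q_t.\tag{4}$$

Suppose a maximizer $u$ has $u_0\ne q_0$. Since $W_n(u)>0$, the definition of $B$ forces $u_{-L-2m}\in C$ and $u_{L+m}\in C$. Let $J$ be the largest integer interval with $0\in J\subset[-L,L]$ on which $u$ and $q$ differ at every point. Form a path $v$ from $u$ as follows.

- On $J$, replace $u$ by $q$.
- If $-L\in J$, also replace the part on $[-L-2m,-L]$: go from $u_{-L-2m}$ to $q_{-L-m}$ in $m$ admissible steps inside $C$, and then follow $q$.
- If $L\in J$, also replace the part on $[L,L+m]$: go from $q_L$ to $u_{L+m}$ in $m$ admissible steps inside $C$.

The first state of the path is unchanged. Let $-L<t\le L$. Because $J$ is maximal, $(v_{t-1},v_t)$ equals $(q_{t-1},q_t)$ if $t-1$ or $t$ lies in $J$, and equals $(u_{t-1},u_t)$ otherwise. By (4), we get $w_t(u)\le w_t(v)$, and $w_t(u)\le(1-\varepsilon)w_t(v)$ if $t\in J$.

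If $J$ contains neither $-L$ nor $L$, no other factor changes, so $W_n(u)\le(1-\varepsilon)W_n(v)$. Otherwise $J\cap(-L,L]$ has at least $L$ points. At most $3m$ factors outside $(-L,L]$ change, and the new value of each is at least $\varepsilon^2$. Hence

$$W_n(u)\le(1-\varepsilon)^L\varepsilon^{-6m}\,W_n(v).$$

In view of (3), both cases give $W_n(v)>W_n(u)$, a contradiction. ∎

Given a barrier, let $M=h+r+1$ be its length, and define

$$T_1=\inf\{s\ge h:\mathcal E_s\text{ occurs}\},\qquad T_{k+1}=\inf\{s\ge T_k+M:\mathcal E_s\text{ occurs}\}.\tag{5}$$

The times in [6] arise in this way from the barrier of [10].

**Lemma 5.** *If ties are broken consistently, then for any barrier the times (5) satisfy Condition RT.*

*Proof:* Write $V_t=(X_t,Y_t)$. Define $\mathcal E_s^+$, $s\ge0$, like $\mathcal E_s$, but keeping only the constraints with $0\le t\le r$.

On $\mathcal E_s$, property (b) rules out $\mathcal E_{s'}$ for $s-r\le s'<s$. The events $\mathcal E_{s'}$ with $s'<s-r$ depend only on $V_0,\dots,V_{s-1}$. Therefore, for $k\ge1$,

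$$\{T_k=s\}=F\cap\mathcal E_s^+$$

for some event $F$ determined by $V_0,\dots,V_{s-1}$. On $\{T_k=s\}$, these variables also determine $T_1,\dots,T_{k-1}$.

The event $\mathcal E_s^+$ prescribes $X_s=q_0$. By the Markov property, conditionally on $T_k=s$, the sequence $(V_{s+t})_{t\ge0}$ is independent of $V_0,\dots,V_{s-1}$ and has law $P(\cdot\mid\mathcal E_0^+)$. Moreover, $\tau_k$ is the first $t\ge M$ at which $\mathcal E_t$ occurs for this shifted sequence.

Choose $m\ge1$ such that $p^m$ has only positive entries. Put $N=h+r+m$ and $\delta=P(\mathcal E_h)\min_{i,i'}(p^m)_{ii'}>0$. For $j\ge0$, the constraints in $\mathcal E_{(j+1)N}$ begin $m$ steps after time $jN+r$. So this event has conditional probability at least $\delta$ given $V_0,\dots,V_{jN+r}$, both under $P$ and under $P(\cdot\mid\mathcal E_0^+)$. As $N\ge M$, induction on $k$ shows that all $T_k$ are finite and

$$P(\tau_k>jN)\le(1-\delta)^j,\qquad j,k\ge0.$$

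This proves (iii). The preceding paragraph now shows that the blocks $(V_t)_{T_k\le t<T_{k+1}}$ are independent, and identically distributed for $k\ge1$.

Finally, let $n\ge T_k+r$. By (c), $U^{(n)}$ equals $q_0$ at $T_1,\dots,T_k$. By consistency, its restriction to $[T_j,T_{j+1})$, for $j<k$, is a function of the $j$-th block of $V$. This function does not depend on $n$, and is the same for all $j\ge1$. Properties (i) and (ii) follow. ∎

From now on, $(T_k)$ is any sequence satisfying Condition RT, and $P(\sigma=\mu\tau)<1$. Put

$$K=1+\max_{i,j}|\xi(i,j)-\mu|,\qquad a=\frac b{K+1}.$$

For a level $x$ with $|x-\mu|<1$, let $\eta_k=\sigma_k-x\tau_k$ and $\eta=\eta_1$. Then $|\xi-x|\le K$ and $|\eta|\le K\tau$. The next lemma provides the change of measure.

**Lemma 6.** *There is $\gamma\in(0,1)$ such that, whenever $|x-\mu|<\gamma$, some $\alpha\in[-a,a]$ and $c\in[0,a]$ satisfy*

$$Ee^{\alpha\eta+c\tau}=1,\qquad E\big(\eta\,e^{\alpha\eta+c\tau}\big)=0.\tag{6}$$

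*Moreover, $I(x)=c\le\alpha(x-\mu)$, and $c>0$ if $x\ne\mu$.*

*Proof:* Let $\Phi_x(\alpha,c)=Ee^{\alpha\eta+c\tau}$. For $|x-\mu|<1$, $|\alpha|\le a$, and $0\le c\le a$, the exponent is at most $b\tau$. By dominated convergence, on this set $\Phi$ is jointly continuous and can be differentiated in $\alpha$ under the expectation. Jensen's inequality gives

$$\Phi_x(\alpha,c)\ge\exp\big\{(c-\alpha(x-\mu))\,E\tau\big\}.\tag{7}$$

The variable $\sigma-\mu\tau$ has mean zero and is not constant, so the strict form of Jensen's inequality gives $\Phi_\mu(\pm a,0)>1$. Choose $\gamma\in(0,1)$ such that $\Phi_x(\pm a,0)>1$ for $|x-\mu|<\gamma$, and fix such an $x$.

The function

$$g(c)=\min_{|\alpha|\le a}\Phi_x(\alpha,c)$$

is continuous on $[0,a]$. We have $g(0)\le\Phi_x(0,0)=1$, while $g(a)>1$ by (7). Hence $g(c)=1$ for some $c$. The minimum is attained at an interior point $\alpha$, because $\Phi_x(\pm a,c)\ge\Phi_x(\pm a,0)>1$. The derivative in $\alpha$ vanishes there, which proves (6).

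Now (7) gives $c\le\alpha(x-\mu)$. If $x\ne\mu$, then $\partial_\alpha\Phi_x(0,0)=(\mu-x)E\tau\ne0$, so $g(0)<1$ and $c>0$.

To identify $c$, substitute $\lambda=\alpha'x-c'$ in (1). This gives

$$I(x)=\sup\{c'\in\mathbb R:\Phi_x(\alpha',c')\le1\text{ for some }\alpha'\in\mathbb R\}.$$

Thus $I(x)\ge c$. Conversely, let $\widetilde E$ denote expectation with respect to the probability measure $e^{\alpha\eta+c\tau}dP$. Then $\widetilde E\eta=0$ and $1\le\widetilde E\tau<\infty$. If $\Phi_x(\alpha',c')\le1$, Jensen's inequality yields

$$1\ge\widetilde Ee^{(\alpha'-\alpha)\eta+(c'-c)\tau}\ge e^{(c'-c)\widetilde E\tau}.$$

So $c'\le c$, and $I(x)=c$. ∎

We now compare $\widehat S_n$ with a sum over complete blocks. For $j\ge0$, put

$$R_j=\eta_1+\dots+\eta_j,\qquad \ell_j=\tau_1+\dots+\tau_j.$$

Then

$$\big|\widehat S_n-nx-R_j\big|\le K(n-\ell_j)\qquad\text{if }j=0\text{ or }T_{j+1}+r\le n.\tag{8}$$

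Indeed, $\widehat S_n-nx$ is the sum of the $n$ terms $\xi(X_t,U^{(n)}_t)-x$, each at most $K$ in absolute value. By Condition RT(i), the $\ell_j$ terms with $T_1\le t<T_{j+1}$ add up to $R_j$.

In the next two propositions, $|x-\mu|<\gamma$, and $\alpha$ and $c=I(x)$ are as in Lemma 6.

**Proposition 7.** *Let $\kappa=e^{br}\,Ee^{b\tau_0}\,Ee^{b\tau_1}$. For every $n\ge1$,*

$$P\big(\alpha(\widehat S_n-nx)\ge0\big)\le\kappa\,(n+1)\,e^{-nI(x)}.$$

*Proof:* Let $j$ be the least nonnegative integer with $T_{j+2}+r>n$. Then $j\le n$, inequality (8) applies, and $0\le n-\ell_j\le\tau_0+\tau_{j+1}+r$. Since $K|\alpha|+c\le b$,

$$\alpha(\widehat S_n-nx)+cn\le\alpha R_j+c\ell_j+b(\tau_0+\tau_{j+1}+r).$$

Exponentiating, and bounding the right side by the sum over all possible values of $j$, we get

$$e^{\alpha(\widehat S_n-nx)+cn}\le e^{br}\sum_{j=0}^ne^{b\tau_0}\,e^{\alpha R_j+c\ell_j}\,e^{b\tau_{j+1}}.$$

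The three factors in each summand are independent, and the middle one has mean $1$ by (6). So the left side has expectation at most $\kappa(n+1)$. Markov's inequality completes the proof. ∎

**Proposition 8.** *For every open set $O$ containing $x$,*

$$\liminf_{n\to\infty}\frac1n\log P(\widehat S_n/n\in O)\ge-I(x).$$

*Proof:* Take $\varepsilon\in(0,1/3)$ so small that $O$ contains all points within distance $(1+3K)\varepsilon$ of $x$. Let $j=\lfloor(1-2\varepsilon)n/\widetilde E\tau\rfloor$, and define

$$dP_n=e^{\alpha R_j+c\ell_j}\,dP.$$

By (6) and the independence of the blocks, $P_n$ is a probability measure under which $\tau_0$ keeps its law. Under $P_n$, the pairs $(\eta_k,\tau_k)$, $1\le k\le j$, are i.i.d. with mean $(0,\widetilde E\tau)$, and their common law does not depend on $n$. By the weak law of large numbers, the event

$$F_n=\big\{\tau_0+r\le\varepsilon n,\ \ |R_j|\le\varepsilon n,\ \ (1-3\varepsilon)n\le\ell_j\le(1-\varepsilon)n\big\}$$

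satisfies $P_n(F_n)\to1$.

On $F_n$ we have $T_{j+1}+r=\tau_0+\ell_j+r\le n$, so (8) gives $|\widehat S_n-nx|\le(1+3K)\varepsilon n$. Also, $dP_n/dP\le e^{(a\varepsilon+c)n}$ on $F_n$. Therefore

$$P(\widehat S_n/n\in O)\ge P(F_n)\ge e^{-(c+a\varepsilon)n}P_n(F_n).$$

Take logarithms, divide by $n$, and let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

We can now finish the proof of Theorem 1. Lemmas 4 and 5 provide times satisfying Condition RT.

By (1), $I$ is a supremum of affine functions, so it is convex. By Lemma 6, it is finite on $(\mu-\gamma,\mu+\gamma)$, and hence continuous there. The same lemma shows that $I(\mu)=0$ and that $I$ is positive at the other points of this interval. This proves (i).

Let $\mu<x<\mu+\gamma$. Then $\alpha>0$, since $0<c\le\alpha(x-\mu)$. Thus Proposition 7 gives the upper bound in (ii). Proposition 8, applied at a level $x'\in(x,\mu+\gamma)$ with $O=(x,\infty)$, gives

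$$\liminf_{n\to\infty}\frac1n\log P(\widehat S_n\ge nx)\ge-I(x').$$

Letting $x'\downarrow x$ proves (ii).

If $\mu-\gamma<x<\mu$, then $\alpha<0$, so Proposition 7 gives the upper bound in (iii). Proposition 8 with $O=(-\infty,x)$ and $x'\uparrow x$ gives the lower bound. This proves (iii) and the theorem. ∎
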